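# The Price of Selecting a Brownian Kernel Ladder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a hierarchical kernel from data costs more than using a fixed one, and the size of this cost decides which hierarchies are statistically usable. Mohammadigohari, Di Fatta, Nicosia, and Pardalos showed that choosing among $M$ Brownian kernel ladders (BKLs) multiplies the $n^{-1/2}$ Gaussian-complexity bound by at most $1+\sqrt{2\ln M}$. At depth $L$ and in dimension $d$, we replace this factor by a universal multiple of
$$
\min\{d,m\}^{2^{-L}}m^{(1/2-\beta_L)_+},\qquad m=\min\{n,1+\lfloor\log_2M\rfloor\},\qquad \beta_L=(1+1/d)2^{1-L}.
$$
The bound holds on every sample and includes the full adaptive ball, $M=\infty$. It is optimal up to constants when $L=2$, when $d$ is fixed, and when $m$ is at most polynomial in $d$. In all other cases it is optimal up to a factor of order $(1+\log_2m)^{2^{2-L}}$.

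For every input distribution whose density is bounded below on some ball, the adaptive unit ball has $k$-th entropy number of order $k^{-\beta_L}$. Its Gaussian complexity and its minimax excess risk under absolute loss are of order $n^{-\min\{\beta_L,1/2\}}$. These estimates have no logarithmic factors and are uniform in depth. We also show that the BKL hierarchy is strict exactly when the input domain is infinite.

## 1. Introduction

Kernel methods owe much of their statistical theory to the fact that the kernel is chosen before the data are seen. Hierarchical models give up this advantage, since their layers are selected together with the predictor. One would like to know what this selection costs, and how the cost depends on depth, dimension, and the number of candidates.

We study this question for the *Brownian kernel ladders* of [1]. These are sequences of reproducing kernel Hilbert spaces (RKHSs), built from linear functionals by repeated use of
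$$
k^{(\mathrm B)}(a,b)=\frac{|a|+|b|-|a-b|}{2},\qquad a,b\in\mathbb R.
$$
Let $\mathcal F$ be the union of the radius-$r$ top-layer balls of $M$ ladders of depth $L$. The main statistical theorem of that paper [1, Theorem 3] states that
$$
\widehat{\mathcal G}_n(\mathcal F)\le\frac{r\,(1+\sqrt{2\ln M})}{\sqrt n}\Big(\max_{i\in[n]}\|x_i\|_2^2\Big)^{2^{-L}}.\tag{1.1}
$$
Its proof uses only the diagonals of the kernels, and it gives no information when $M=\infty$.

All top-layer balls of a given depth and radius lie in one compact set, so a large dictionary is necessarily redundant. We measure this redundancy by metric entropy, which we propagate through the layers with no accumulating loss. The outcome is a single bound for one ladder, for finite dictionaries, and for unrestricted selection, together with lower bounds in all three situations.

*Relation to Earlier Complexity Bounds.* At depth two, Follain and Bach [2] obtained the rate $\min\{\sqrt{d/n},n^{-1/6}\}$ up to logarithms. Variation ladders [3] allow superposition only at the last layer. The statistical bounds in [3] concern finite architectures and use the threshold representation of $k^{(\mathrm B)}$, as we do. The adaptive ball is studied through covariance domination in [4]. On the standard basis of $\mathbb R^n$ its complexity has order $n^{-2^{-L}}$ ([4, Theorem 5.5], as reported in [5, Section 1.2]). That known example corresponds to the case $d=n$, $M=\infty$ of our theorem.

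Several of our tools are borrowed. The multiscale covering of convex hulls follows Ball and Pajor [6] and Carl, Kyrezi, and Pajor [7]. The exponent $\beta_2=\frac12+\frac1{2d}$ is known for shallow Heaviside networks in fixed dimension [8]. Here we need it for arbitrary designs and with the factor $d^{1/4}$. Lemma C9 is a variant of Ball's eigenvalue bound for distance matrices [9]. The phases in Lemma C10 are in the spirit of the harmonic networks of [10], and the fourth-moment argument there is Rudin's [11].

*Contributions.*

1. We improve (1.1), with a universal constant, for all $n,d,L$ and all $M\le\infty$, and prove corresponding lower bounds.
2. In fixed dimension we determine the entropy and the Gaussian complexity of the adaptive ball at every depth.
3. We sharpen the oracle inequality of [1], extend it to the adaptive ball, and prove minimax lower bounds.
4. We remove the trace condition from the depth-separation theorem of [1] and quantify the separation in $L^2$.

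Sections 2 and 3 fix the notation and the model classes, and Section 4 states the results listed in Table 1. Appendix B proves them from the lemmas in Appendices C and D.

| Result | Content | Proof |
|---|---|---|
| Theorem 1 | selection factor for all $n,d,L,M$ | B.1, B.2 |
| Theorem 2 | exact orders in fixed dimension | B.3 |
| Theorem 3 | oracle and minimax bounds | B.4 |
| Theorem 4 | depth separation | B.5 |

*Table 1. Main results.*

## 2. Notation

We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$, and $\mathbb B^d$ is the closed Euclidean unit ball. The input domain $\mathcal X\subset\mathbb R^d$ is compact and contains a nonzero point. Put $\rho_L=\sup_{x\in\mathcal X}\|x\|_2^{2^{1-L}}$. The letters $c,C$ denote positive universal constants, which may change from line to line.

The unit ball of the Brownian RKHS is
$$
\mathsf G=\Big\{g:\mathbb R\to\mathbb R\ \text{absolutely continuous}:\ g(0)=0,\ \textstyle\int|g'|^2\le1\Big\}.
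$$
For independent standard Gaussian variables $\varepsilon_i$, set
$$
\widehat{\mathcal G}_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\varepsilon_if(x_i).
$$
Its mean over an i.i.d. sample from $\nu_X$ is $\mathcal G_n(\mathcal F)$. The entropy number $e_k(T)$ of a subset of a normed space is the infimum of the radii $\epsilon$ for which $2^{k-1}$ closed balls of radius $\epsilon$ cover $T$.

## 3. Ladders and Their Model Classes

We recall the construction of [1]. The first layer $\mathcal H^{(1)}$ is the RKHS of $x^\top x'$ on $\mathcal X$. Given a Borel probability measure $\mu^{(l)}$ on the unit sphere of $\mathcal H^{(l)}$, the next layer $\mathcal H^{(l+1)}$ is the RKHS of
$$
k^{(l)}(x,x')=\int k^{(\mathrm B)}\big(u(x),u(x')\big)\,\mathrm d\mu^{(l)}(u).
$$
The sequence $(\mathcal H^{(l)})_{l=1}^L$ is a *canonical ladder* of depth $L$.

The adaptive envelope $\widehat{\mathcal H}^{(L)}$ is the union of all top layers. The complexity $\widehat C^{(L)}(f)$ is the infimum of $\|f\|_{\mathcal H^{(L)}}$ over all ladders whose top layer contains $f$. The adaptive ball is $\mathcal B_r^{(L)}=\{f:\widehat C^{(L)}(f)\le r\}$. Its elements are bounded by $r\rho_L$ [1, Theorem 1(i)].

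**Definition 1 (model classes).** Let $L\ge2$ and $r>0$. For a positive integer $M$, an *$(L,M,r)$-class* is the union of the radius-$r$ top-layer balls of a nonempty family of at most $M$ canonical ladders of depth $L$. The only $(L,\infty,r)$-class is $\mathcal B_r^{(L)}$. Classes are fixed independently of the sample.

**Definition 2 (selection factor).** Set
$$
m=\min\{n,1+\lfloor\log_2M\rfloor\},\qquad\beta_L=\Big(1+\frac1d\Big)2^{1-L},
$$
with $m=n$ when $M=\infty$, and define
$$
\kappa_{d,L}(m)=\min\{d,m\}^{2^{-L}}\,m^{(1/2-\beta_L)_+},\qquad
\Theta_d(m)=\min\Big\{d,\,1+\frac{\ln m}{\ln(2d)}\Big\}.
$$

## 4. Results: Complexity, Estimation, and Separation of BKL Models

### 4.1. Gaussian Complexity

**Theorem 1 (price of ladder selection).** Let $n,d\ge1$, $L\ge2$, $r>0$, and $1\le M\le\infty$.

(i) *Upper bound.* For every $(L,M,r)$-class $\mathcal F$ and every sample,
$$
\widehat{\mathcal G}_n(\mathcal F)\le C\,\frac{r\,\kappa_{d,L}(m)}{\sqrt n}\Big(\max_{i\in[n]}\|x_i\|_2^2\Big)^{2^{-L}}.
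$$
The same bound holds for $\mathcal G_n(\mathcal F)$ with the maximum replaced by its expectation.

(ii) *Lower bound.* On $\mathcal X=\mathbb B^d$ there are a distribution $\nu_X$ and an $(L,M,r)$-class $\mathcal F$ such that
$$
\mathcal G_n(\mathcal F)\ge c\,\frac{r\,\kappa_{d,L}(m)}{\Lambda\sqrt n},\qquad
\Lambda=\begin{cases}1,&L=2,\\ \Theta_d(m)^{2^{2-L}},&L\ge3.\end{cases}
$$

**Remark 1.**

1. *Dimension-free form.* One has $1\le\kappa_{d,L}(m)\le m^{1/2-2^{-L}}$. For $d\ge m$ the second inequality can be reversed up to a constant, and $\Lambda\le\sqrt2$. Hence the best dimension-free factor in (1.1) is, up to universal constants,
$$\min\{n,1+\ln M\}^{1/2-2^{-L}}.$$
2. *Size of the gap.* Always $\Lambda\le\sqrt d$ and $\Lambda\le(1+\log_2m)^{2^{2-L}}$. If $m\le(2d)^q$, then $\Lambda\le\sqrt{1+q}$.
3. *Constants.* We have not optimized $C$, so (1.1) may be numerically smaller for small dictionaries.

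### 4.2. Fixed Input Dimension

In fixed dimension, the worst-case order already occurs for ordinary input distributions.

**Assumption 1 (local density).** On some Euclidean ball contained in $\mathcal X$, the distribution $\nu_X$ dominates a positive multiple of Lebesgue measure.

Under this assumption, $\asymp$ and $\gtrsim$ hide constants that depend only on $(d,\mathcal X,\nu_X)$. In particular they do not depend on $L$.

**Theorem 2 (exact orders).** Let Assumption 1 hold and let $L\ge2$.

(i) *Entropy.* In $L^2(\nu_X)$, one has $e_k(\mathcal B_r^{(L)})\asymp r\,k^{-\beta_L}$ for all $k\ge1$.

(ii) *Gaussian complexity.* With the supremum taken over all $(L,M,r)$-classes,
$$
\sup_{\mathcal F}\mathcal G_n(\mathcal F)\asymp\frac{r\,m^{(1/2-\beta_L)_+}}{\sqrt n}.
$$
In particular, $\mathcal G_n(\mathcal B_r^{(L)})\asymp r\,n^{-\min\{\beta_L,1/2\}}$.

**Remark 2.** Unrestricted selection preserves the rate $n^{-1/2}$ exactly when $L=2$ or $(d,L)=(1,3)$. The second case is the borderline $\beta_L=1/2$, and it carries no logarithm. At depth three the rate is $n^{-3/8}$ in the plane and $n^{-1/3}$ in $\mathbb R^3$.

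### 4.3. Oracle and Minimax Bounds

For a Borel loss $\ell$, let $\mathcal R(f)=\mathbb E\,\ell(f(X),Y)$, and let $\mathcal R_n$ be its empirical version on $n$ i.i.d. observations. For $f\in\mathcal F$, let $\mathsf C(f)$ be the infimum of its top-layer norms over the ladders defining $\mathcal F$. Thus $\mathsf C=\widehat C^{(L)}$ when $M=\infty$.

**Theorem 3 (excess risk).**

(i) *Oracle inequality.* Let $\mathcal F$ be an $(L,M,r)$-class, $\lambda\ge0$, and $\delta\in(0,1)$. Suppose that, for predictions in $[-r\rho_L,r\rho_L]$, the loss is bounded and $L_\ell$-Lipschitz in the prediction. With probability at least $1-\delta$, every minimizer $\hat f$ of $\mathcal R_n+\lambda\mathsf C$ over $\mathcal F$ satisfies
$$
\mathcal R(\hat f)\le\inf_{f\in\mathcal F}\{\mathcal R(f)+\lambda\mathsf C(f)\}+CL_\ell\,r\rho_L\,\frac{\kappa_{d,L}(m)+\sqrt{\ln(1/\delta)}}{\sqrt n}.
$$

(ii) *Minimax bound.* For the absolute loss, put
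$$
\mathcal E_n^*(\mathcal F)=\inf_{\hat f}\sup_{\nu_{XY}}\mathbb E\Big[\mathcal R(\hat f)-\inf_{f\in\mathcal F}\mathcal R(f)\Big].
$$
The infimum is over all estimators, not necessarily with values in $\mathcal F$. The supremum is over laws with input marginal $\nu_X$ and $|Y|\le r\rho_L$. Then Theorems 1(ii) and 2(ii) remain true with $\mathcal E_n^*$ in place of $\mathcal G_n$.

Minimizers in (i) exist by [1, Theorem 4] if $M<\infty$. If $M=\infty$, they exist by compactness of the ball and lower semicontinuity of $\widehat C^{(L)}$ [1, Lemmas C10 and C11].

### 4.4. Depth Separation

**Theorem 4 (strict and quantitative growth).** Let $L\ge2$.

(i) The inclusion $\widehat{\mathcal H}^{(L)}\subseteq\widehat{\mathcal H}^{(L+1)}$ is strict if and only if $\mathcal X$ is infinite.

(ii) Under Assumption 1, for all $r\ge1$,
$$
\sup_{f\in\mathcal B_1^{(L+1)}}\ \inf_{g\in\mathcal B_r^{(L)}}\|f-g\|_{L^2(\nu_X)}\gtrsim\frac1r.
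$$

## 5. Conclusion

The cost of choosing a ladder is governed by the entropy of the adaptive ball, whose exponent is halved by each layer after the second. This identifies the optimal selection factor both in the dimension-free setting and in every fixed dimension, and it gives the minimax rate of unrestricted adaptation.

One gap remains. When $L\ge3$, $d$ grows, and $m$ is superpolynomial in $d$, our bounds differ by the factor $\Lambda\le\sqrt{1+\log_2m}$. We have not determined the exact order in that range.

## A. Additional Notation

Let $Q$ be a finitely supported probability measure on $\mathcal X$, and let $R>0$ bound $\|x\|_2$ on its support. Unless indicated otherwise, $\|\cdot\|$, $\langle\cdot,\cdot\rangle$, the unit ball $\mathbb B$, and entropy numbers refer to $L^2(Q)$. This space is finite-dimensional, so the infimum defining $e_k$ is attained.

For a standard Gaussian vector $\gamma$ in $L^2(Q)$, put $w(T)=\mathbb E\sup_{f\in T}\langle\gamma,f\rangle$. If $Q$ is the empirical measure of the sample, then $\widehat{\mathcal G}_n(T)=w(T)/\sqrt n$.

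Let $\phi_a=\mathbf 1_{(0,a]}-\mathbf 1_{[a,0)}$. Then $k^{(\mathrm B)}(a,b)=\int\phi_a\phi_b$ and $\int(\phi_a-\phi_b)^2=|a-b|$, and $g(a)=\int g'\phi_a$ for $g\in\mathsf G$. Define the threshold functions $h_{u,t}(x)=\phi_{u(x)}(t)$ and the operator
$$A_u:L^2(Q)\to L^2(\mathbb R),\qquad(A_u\lambda)(t)=\langle\lambda,h_{u,t}\rangle.$$
For $g\in\mathsf G$ we have $g\circ u=\int g'(t)h_{u,t}\,\mathrm dt$. Therefore
$$
\sup_{g\in\mathsf G}\langle\lambda,g\circ u\rangle^2=\|A_u\lambda\|_{L^2(\mathbb R)}^2=\iint k^{(\mathrm B)}(u(x),u(x'))\lambda(x)\lambda(x')\,\mathrm dQ\,\mathrm dQ,\tag{A.1}
$$
$$
\|g\circ u-g\circ v\|^2\le\|A_u-A_v\|_{\mathrm{HS}}^2=\int\|h_{u,t}-h_{v,t}\|^2\mathrm dt=\|u-v\|_{L^1(Q)}\le\|u-v\|.\tag{A.2}
$$

For a bounded set $T\subset L^2(Q)$, define
$$
\mathsf S(T)=\overline{\operatorname{conv}}\{g\circ u:g\in\mathsf G,\ u\in T\},\qquad
\tau_m(T)=\inf\{w(W)+\delta\sqrt m:\ T\subseteq W+\delta\mathbb B\},
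$$
where $W$ ranges over bounded sets and $\delta\ge0$. For $a>0$, the map $g\mapsto a^{-1/2}g(a\,\cdot)$ is a bijection of $\mathsf G$, so $\mathsf S(aT)=\sqrt a\,\mathsf S(T)$. Applying Lemma D2(ii) to $W$ gives
$$
e_m(T)\le C\tau_m(T)/\sqrt m.\tag{A.3}
$$

Let $U_l$ be the union of the unit balls of all canonical $l$-th layers. Define
$$
V_1=\{x\mapsto\omega^\top x/R:\|\omega\|_2\le1\},\qquad V_{l+1}=\mathsf S(V_l).
$$
All functions in $V_l$ are bounded by one. In statements involving only the sets $V_l$, we rescale the inputs so that $R=1$.

Nonempty disjoint Borel sets $D_1,\dots,D_p\subseteq\mathcal X$ have *margin $a>0$ at level $l$* if, for every $\sigma\in\{\pm1\}^p$, some $u\in U_l$ satisfies $\sigma_iu\ge a$ on $D_i$ for all $i$.

Finally, Hölder's inequality gives, for a nonzero random variable $Z$,
$$
\mathbb E|Z|\ge(\mathbb E|Z|^2)^{3/2}(\mathbb E|Z|^4)^{-1/2}.\tag{A.4}
$$

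## B. Proofs

### B.1. Proof of Theorem 1(i)

Let $Q$ be the empirical measure and $R=\max_i\|x_i\|_2$. If $R=0$, all functions in $\mathcal F$ vanish on the sample. Otherwise put $T=\mathcal F/(rR^{2^{1-L}})$.

We have $\mathcal F\subseteq r'U_L$ for every $r'>r$. Since $V_L$ is closed, Lemma C1(iii) gives $T\subseteq V_L$.

If $m=n$, then $\dim L^2(Q)\le m$. If $m<n$, then $T$ is a union of at most $M\le2^m$ sets, each of Gaussian width at most one by (1.1) for a single ladder. In either case,
$$
w(T)\overset{(a)}{\le}1+2\tau_m(V_L)\overset{(b)}{\le}C\kappa_{d,L}(m).
$$
Here (a) is Lemma C3, and (b) uses Lemma C7 and $\kappa_{d,L}\ge1$. This is the empirical bound. Its expected version follows from Jensen's inequality. ∎

### B.2. Proof of Theorem 1(ii)

Let $L=2$ and $p=\min\{d,m\}$. The first $p$ basis vectors have margin $p^{-1/2}$ at level one. Apply Lemma C11 to the uniform distribution on them, with $\vartheta=1$. The resulting lower bound is $cr\,p^{-1/4}\sqrt{p/n}=cr\,\kappa_{d,2}(m)/\sqrt n$.

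Let $L\ge3$, so that $\beta_L\le1/2$. Apply Lemma C11 to the uniform distribution on the $m$ points of Lemma C10. The resulting lower bound is
$$
cr\left(\frac{\min\{d,m\}^{1/4}m^{-\beta_2}}{\Theta_d(m)}\right)^{2^{2-L}}\sqrt{\frac mn}=c\,\frac{r\,\kappa_{d,L}(m)}{\Lambda\sqrt n}.
$$
The constant is independent of $L$ because $t^{2^{2-L}}\ge\min\{t,1\}$ for $t>0$. ∎

### B.3. Proof of Theorem 2

**Step 1** (upper bounds): The upper bound in (ii) follows from Theorem 1(i), since $\rho_L\le\max\{1,\rho_2\}$.

By Lemmas C1(iii) and C7, in every $L^2(Q)$,
$$e_k(\mathcal B_r^{(L)})\le\epsilon:=Cr\rho_Ld^{1/4}k^{-\beta_L}.$$
Suppose that $2^{k-1}+1$ elements of the ball had mutual $L^2(\nu_X)$ distances greater than $2\epsilon$. By the law of large numbers, the same would hold for some empirical measure $Q$, which is impossible. A maximal separated set therefore gives $e_k\le2\epsilon$ in $L^2(\nu_X)$.

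**Step 2** (sets with large margin): Choose a closed ball $B(z,2t)$ that avoids the origin and on which Assumption 1 holds. For $p\ge1$, a volume comparison gives $p$ points of $B(z,t)$ with mutual distances at least $\eta=tp^{-1/d}$. Their distances from the origin are also at least $\eta$.

The corresponding sets $D_i$ of Lemma C9 satisfy $\nu_X(D_i)\ge\vartheta/p$, with $\vartheta>0$ independent of $p$. Their margin at level two is $\gtrsim p^{-\beta_2}$. By Lemma C8, they have a margin $a_L\gtrsim p^{-\beta_L}$ at level $L$.

**Step 3** (lower bounds): Take $p=8k$. By Lemma D4(i), $U_L$ contains $2^k$ functions with mutual $L^2(\nu_X)$ distances at least $2a_L\sqrt{\vartheta/8}$. Hence $e_k(\mathcal B_r^{(L)})\ge ra_L\sqrt{\vartheta/8}$, which proves (i).

For (ii) with $L\ge3$, apply Lemma C11 with $p=m$ and $l=2$. For $L=2$, apply it to the single set $B(z,t)$, which has margin $t$ at level one. ∎

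### B.4. Proof of Theorem 3

Let $\Phi$ be as in Lemma D5. For $f\in\mathcal F$, minimality of $\hat f$ and $\mathsf C(\hat f)\ge0$ give
$$
\mathcal R(\hat f)-\mathcal R(f)\le\Phi+\mathcal R_n(\hat f)-\mathcal R_n(f)\le\Phi+\lambda\mathsf C(f).
$$
Lemma D5 and Theorem 1(i) now prove (i).

The lower bounds in Theorems 1(ii) and 2(ii) were obtained from Lemma C11, which applies equally to $\mathcal E_n^*$. For the upper bound on $\mathcal E_n^*$, minimize $\mathcal R_n$ over a finite $\epsilon$-net of $\mathcal F$ in the uniform norm. Such a net exists inside $\mathcal F$ by [1, Lemma C11]. This estimator is measurable and has excess risk at most $\Phi+\epsilon$. Integrate the tail bound for $\Phi$ and let $\epsilon\downarrow0$. ∎

### B.5. Proof of Theorem 4

(i) By [1, Theorem 1], the envelopes are nested quasi-Banach spaces, continuously embedded in $C(\mathcal X)$, and
$$|f(x)-f(x')|\le\widehat C^{(L)}(f)\,\|x-x'\|_2^{2^{1-L}}.$$
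If the two envelopes coincide, the closed graph theorem gives $\widehat C^{(L)}\le\Gamma\,\widehat C^{(L+1)}$ for some $\Gamma<\infty$.

Take $x\ne x'$ in $\mathcal X$ and put $\delta=\|x-x'\|_2$. Some element of $U_1$ has increment $\delta$ between these points. If $u\in U_l$ has increment $s>0$, the profile with $g'=(\phi_{u(x)}-\phi_{u(x')})/\sqrt s$ lies in $\mathsf G$, and $g\circ u\in U_{l+1}$ has increment $\sqrt s$. Iterating yields $\delta^{2^{-L}}\le\Gamma\delta^{2^{1-L}}$. Thus $\delta$ is bounded below, and the compact set $\mathcal X$ is finite.

Conversely, let $\mathcal X$ be finite. Some linear functional is injective on $\mathcal X\cup\{0\}$. Composing it with piecewise linear profiles shows that $\widehat{\mathcal H}^{(2)}$ contains every function on $\mathcal X$, subject only to $f(0)=0$ when $0\in\mathcal X$. Every envelope obeys this constraint, so all of them coincide.

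(ii) Denote the supremum by $\Delta$. Since $\beta_{L+1}=\beta_L/2$, Theorem 2(i) gives constants $c_1\le C_1$, depending only on $(d,\mathcal X,\nu_X)$, such that
$$
c_1k^{-\beta_L/2}\le e_k(\mathcal B_1^{(L+1)})\le\Delta+C_1rk^{-\beta_L}.
$$
Put $y=2C_1r/c_1$ and $k=\lceil y^{2/\beta_L}\rceil$. Then $y\le k^{\beta_L/2}\le2y$, and so $\Delta\ge c_1/(4y)$. ∎

## C. Internal Lemmas

In Lemmas C2–C7, $m$ is an arbitrary positive integer.

**Lemma C1 (composition and convex relaxation).**

(i) If $u\in U_l$ and $g\in\mathsf G$, then $g\circ u\in U_{l+1}$.

(ii) The set $U_2$ is convex.

(iii) In $L^2(Q)$, one has $U_l\subseteq R^{2^{1-l}}V_l$.

*Proof.* (i) Write $u=tv$, where $t\in[0,1]$ and $v$ is a unit vector of an $l$-th layer. Append the measure $\delta_v$. Since $g(t\,\cdot)\in\mathsf G$, (A.1) and Lemma D1 place $g\circ u$ in the new unit ball.

(ii) Let $f_1,f_2$ lie in the unit balls generated by $\mu_1,\mu_2$. By Lemma D1 and convexity of the square, $tf_1+(1-t)f_2$ lies in the unit ball generated by $t\mu_1+(1-t)\mu_2$.

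(iii) For $f\in U_{l+1}$ and $\lambda\in L^2(Q)$, Lemma D1 and (A.1) give
$$
\langle\lambda,f\rangle^2\le\int\|A_u\lambda\|_{L^2(\mathbb R)}^2\,\mathrm d\mu^{(l)}(u)\le\sup_{v\in\mathsf S(U_l)}\langle\lambda,v\rangle^2.
$$
The set $\mathsf S(U_l)$ is closed, convex, and symmetric, so it contains $f$. Now use $U_1=RV_1$ and $\mathsf S(aT)=\sqrt a\,\mathsf S(T)$ inductively. ∎

**Lemma C2 (one layer).** For nonempty $T\subseteq\mathbb B$,
$$
\tau_m(\mathsf S(T))\le C\Big(1+\sum_{j\ge0:\,2^j\le m}2^{j/2}e_{2^j}(T)^{1/2}\Big).
$$

*Proof.* Let $J=\lfloor\log_2m\rfloor$ and $\epsilon_j=e_{2^j}(T)$. Choose maps $\pi_j$ on $T$ with at most $2^{2^j}$ values and $\|u-\pi_ju\|\le\epsilon_j$. Set $\pi_{-1}=0$ and $\epsilon_{-1}=1$.

Put $W=\mathsf S(\pi_JT)$. By (A.2), $\mathsf S(T)\subseteq W+\sqrt{\epsilon_J}\,\mathbb B$. Moreover,
$$
w(W)\overset{(a)}{\le}\sum_{j=0}^J\mathbb E\max_{u\in T}\|(A_{\pi_ju}-A_{\pi_{j-1}u})\gamma\|_{L^2(\mathbb R)}
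\overset{(b)}{\le}\sum_{j=0}^J\sqrt{2\epsilon_{j-1}}\Big(1+\sqrt{2^{j+2}\ln2}\Big).
$$
Here (a) uses (A.1), $A_0=0$, and telescoping. In (b), the $j$-th maximum involves at most $2^{2^{j+1}}$ operators $D$. Each map $\gamma\mapsto\|D\gamma\|_{L^2(\mathbb R)}$ has mean and Lipschitz constant at most $\|D\|_{\mathrm{HS}}\le\sqrt{2\epsilon_{j-1}}$, so Lemma D2(i) applies. Finally, $\sqrt{m\epsilon_J}\le2^{(J+1)/2}\sqrt{\epsilon_J}$. ∎

**Lemma C3 (selection inside a small set).** Let $T$ be bounded. If $\dim L^2(Q)\le m$, then $w(T)\le\tau_m(T)$. If $T$ is a union of at most $2^m$ sets $E_j$ with $w(E_j)\le1$, then $w(T)\le1+2\tau_m(T)$.

*Proof.* Let $T\subseteq W+\delta\mathbb B$. The first claim follows from $w(\mathbb B)\le\sqrt m$.

For the second, choose $\pi:T\to W$ with $\|f-\pi f\|\le\delta$. The function $Z_j=\sup_{f\in E_j}\langle\gamma,f-\pi f\rangle$ is $\delta$-Lipschitz in $\gamma$, and $\mathbb EZ_j\le1+w(W)$. By Lemma D2(i),
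$$
w(T)\le w(W)+\mathbb E\max_jZ_j\le1+2w(W)+2\delta\sqrt m.\qquad∎
$$

**Lemma C4 (nets of linear functions).** There is a set $T_0\subseteq\mathbb B$ with the following properties.

(i) Every element of $V_1$ has the form $tu$ with $t\in[0,1]$ and $u\in T_0$.

(ii) For every integer $k\ge1$, $T_0$ contains a $1/(k\sqrt d)$-net of itself with at most $11^dk^{d-1}$ elements.

Moreover, $\tau_m(V_2)\le C\min\{d,m\}^{1/4}$.

*Proof.* Let $v_i$ be orthonormal eigenvectors of $\int xx^\top\mathrm dQ$, with eigenvalues $\lambda_i$. Then $\sum_i\lambda_i\le1$. Put $\xi_i(x)=v_i^\top x/\sqrt{\lambda_i}$, with $\xi_i=0$ if $\lambda_i=0$. The functions $u_z=\sum_iz_i\xi_i$ satisfy $\|u_z\|\le\|z\|_2$. Define $T_0=\{u_z:\|z\|_1=1\}$.

In $L^2(Q)$, the function $\omega^\top x$ equals $u_z$ with $z_i=\sqrt{\lambda_i}\,v_i^\top\omega$. For $\|\omega\|_2\le1$, Cauchy–Schwarz gives $\|z\|_1\le1$. This proves (i).

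Given $\|z\|_1=1$, round the partial sums of the $|z_i|$ down to multiples of $1/(dk)$, take differences, and restore the signs. We obtain $z'\in(dk)^{-1}\mathbb Z^d$ with $\|z'\|_1=1$ and $\|z-z'\|_2\le1/(k\sqrt d)$. The number of such vectors is at most
$$
2^d\binom{dk+d-1}{d-1}\le2^d\frac{(2dk)^{d-1}}{(d-1)!}\le(4e)^dk^{d-1}.
$$
This proves (ii).

Rounding $t$ as well gives a $2/(k\sqrt d)$-net of $V_1$ with at most $11^dk^{d-1}(1+k\sqrt d)\le(22k)^d$ elements. For $s\ge6d$, the choice $k=\lfloor2^{(s-1)/d}/22\rfloor$ yields $e_s(V_1)\le Cd^{-1/2}2^{-s/d}$. For all $s$, Lemma D2(ii) and $w(V_1)\le(\sum_i\lambda_i)^{1/2}\le1$ yield $e_s(V_1)\le Cs^{-1/2}$.

The $j$-th term in Lemma C2 is therefore at most $C2^{j/4}$. When $2^j\ge6d$, it is also at most $Cd^{1/4}(2^j/d)^{1/2}2^{-2^j/(2d)}$. Summing proves the last claim. ∎

**Lemma C5 (entropy of the second layer).** One has $e_m(V_2)\le C\min\{d,m\}^{1/4}m^{-\beta_2}$.

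*Proof.* By Lemma C4(i), $V_2\subseteq\mathsf S(T_0)$.

**Step 1** (approximating thresholds on average): Fix $k\ge1$ and $\eta=1/(k\sqrt d)$. The quantizer
$$q(a)=\operatorname{sgn}(a)\tan\big(\eta\lfloor\eta^{-1}\arctan|a|\rfloor\big)$$
has at most $\pi/\eta$ nonzero values. By the mean-value theorem, $|a-q(a)|\le\eta(1+a^2)$.

For $u\in T_0$, take a point $u'$ of the net in Lemma C4(ii) within distance $\eta$, and put $v=q\circ u'$. Then $\|u-v\|_{L^1(Q)}\le3\eta$. As $t$ varies, $h_{v,t}$ runs through at most $1+\pi/\eta\le5^dk$ functions, including zero. Let $\mathcal N(k)$ collect these functions over all net points. By (A.2),
$$
|\mathcal N(k)|\le(64k)^d,\qquad\int\operatorname{dist}\big(h_{u,t},\mathcal N(k)\big)^2\mathrm dt\le\frac3{k\sqrt d}\quad(u\in T_0).\tag{C.1}
$$

**Step 2** (a sum of polytopes): For $j\ge0$, set
$$\mathcal N_j=\mathcal N(16^j),\qquad n_j=(64\cdot16^j)^d,\qquad\varrho_j=2d^{-1/4}4^{-j}.$$
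Let $\pi_j$ be a nearest-point map onto $\mathcal N_j$. Fix $I\ge1$ and $u\in T_0$. Define $h_t=h_{u,t}$, $h_t^I=\pi_Ih_t$, and successively $h_t^{j-1}=\pi_{j-1}h_t^j$. These are compactly supported step functions of $t$. Write $\|F\|_*=(\int\|F_t\|^2\mathrm dt)^{1/2}$.

By (C.1), $\|h-h^I\|_*\le\varrho_I$. Also,
$$\|h_t^j-h_t^{j-1}\|\le\|h_t^j-h_t\|+\operatorname{dist}(h_t,\mathcal N_{j-1}).$$
Hence $\|h-h^j\|_*\le2\varrho_j$ implies
$$\|h^j-h^{j-1}\|_*\le6\varrho_j,\qquad\|h-h^{j-1}\|_*\le8\varrho_j=2\varrho_{j-1}.$$
By downward induction these bounds hold for all $j\in[I]$. Since $\|h\|_*\le1$, we also have $\|h^0\|_*\le1+2\varrho_0\le5$.

Let $P_0$ be the absolutely convex hull of zero and the normalized nonzero elements of $\mathcal N_0$. For $j\ge1$, define $P_j$ in the same way from the vectors $v-\pi_{j-1}v$ with $v\in\mathcal N_j$. Each $P_j$ has at most $n_j$ unit generators. Integrate the identity
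$$h=h^0+\sum_{j=1}^I(h^j-h^{j-1})+(h-h^I)$$
against $g'$, where $g\in\mathsf G$. By Cauchy–Schwarz, $g\circ u$ lies in the compact convex set on the right-hand side below. Hence
$$
\mathsf S(T_0)\subseteq5P_0+\sum_{j=1}^I6\varrho_jP_j+2\varrho_I\mathbb B.\tag{C.2}
$$

**Step 3** (covering the polytopes): Fix an integer $s\ge64^d$. Let $J$ be the largest index with $n_J\le s$, so that $\varrho_J\le64d^{-1/4}s^{-1/(2d)}$. Take $I=J+\lfloor\log_2s\rfloor$ and apply Lemma D3 to $P_j$ with the parameter
$$
s_j=\begin{cases}ds\,64^{J-j},&0\le j\le J,\\ \lceil s2^{J-j}\rceil,&J<j\le I.\end{cases}
$$
Write $i=|j-J|$. The $j$-th summand in (C.2) is then covered at radius at most $6\varrho_Js^{-1/2}2^{-i}$. For $j=0$ this uses $5d^{-1/2}\le6\varrho_0$. The remainder satisfies $2\varrho_I\le8\varrho_Js^{-2}$.

If $j\le J$, then $n_j\le s16^{-i}$, and the logarithm of the size of the cover is at most
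$$2s16^{-i}\ln(e+ed\,1024^i).$$
If $j>J$, then $n_j\le s16^{di}$ and $s2^{-i}\le s_j\le2s2^{-i}$, so the logarithm is at most
$$2s2^{-i}\ln(e+2e\,32^{di}).$$
Both quantities are at most $Cds(1+i)2^{-i}$. Summing the radii and the logarithms over $j$, we find a universal integer $C_0$ such that
$$
e_{C_0ds}(V_2)\le Cd^{-1/4}s^{-\beta_2},\qquad s\ge64^d.
$$

**Step 4** (conclusion): If $m\ge C_0d\,64^d$, take $s=\lfloor m/(C_0d)\rfloor$ and use $d^{\beta_2}\le2\sqrt d$. Otherwise $m^{1/(2d)}\le C$, and the claim follows from Lemma C4 and (A.3). ∎

For $d=1$, Lemma C2 would lose a logarithm at the third layer. Counting level crossings avoids this loss.

**Lemma C6 (third layer on the line).** If $d=1$, then $w(V_3)\le C$.

*Proof.* The restrictions of $\mathsf G$ to $\operatorname{supp}Q$ form a compact convex set that contains every $x\mapsto g(\omega x)$ with $g\in\mathsf G$ and $|\omega|\le1$. This set therefore contains $V_2$. By (A.1),
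$$w(V_3)\le\mathbb E\sup_{u\in\mathsf G}\|A_u\gamma\|_{L^2(\mathbb R)}.$$

For $b\ge1$, let $Z_b$ be the supremum of $|\langle\gamma,\mathbf 1_S\rangle|$ over unions $S$ of at most $b$ intervals. This family has VC dimension $2b$, and $Z_b$ is $1$-Lipschitz in $\gamma$. Lemma D2 gives
$$\mathbb P\big(Z_b>(C+s)\sqrt b\big)\le e^{-bs^2/2},\qquad s>0.$$
Summing over $b$ and integrating over $s\ge1$ shows that $Z=\sup_bZ_b/\sqrt b$ satisfies $\mathbb EZ\le C$.

List $\operatorname{supp}Q\cup\{0\}$ as $z_0<\dots<z_N$. For $u\in\mathsf G$, the integer
$$b(t)=\sum_{i=1}^N\big(\phi_{u(z_i)}(t)-\phi_{u(z_{i-1})}(t)\big)^2$$
counts the jumps of $h_{u,t}$ along this list. Since $h_{u,t}(0)=0$, the function $h_{u,t}$ is, up to sign, the indicator of at most $b(t)$ intervals on the list. Hence
$$
\|A_u\gamma\|_{L^2(\mathbb R)}^2\le Z^2\int b(t)\,\mathrm dt=Z^2\sum_i|u(z_i)-u(z_{i-1})|\le Z^2\int_{-1}^1|u'|\le\sqrt2\,Z^2.\qquad∎
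$$

**Lemma C7 (all layers).** For all $l\ge2$,
$$
\tau_m(V_l)\le C\kappa_{d,l}(m),\qquad e_m(V_l)\le C\min\{d,m\}^{2^{-l}}m^{-\beta_l}.
$$

*Proof.* Lemmas C4 and C5 settle $l=2$. Lemma C6, the inequality $\tau_m\le w$, and (A.3) settle $(d,l)=(1,3)$. Start the induction at $l=2$ if $d\ge2$, and at $l=3$ if $d=1$. In every induction step we then have $\beta_{l+1}\le3/8$.

Suppose that the entropy bound holds at level $l$, for all $m$, with constant $\Gamma_l$. For $2^j\le m$,
$$
2^{j/2}e_{2^j}(V_l)^{1/2}\le\sqrt{\Gamma_l}\,\min\{d,m\}^{2^{-l-1}}2^{j(1/2-\beta_{l+1})}\le\sqrt{\Gamma_l}\,\kappa_{d,l+1}(m)\,(2^j/m)^{1/8}.
$$
Summing this geometric series in Lemma C2 gives
$$\tau_m(V_{l+1})\le C(1+\sqrt{\Gamma_l})\,\kappa_{d,l+1}(m).$$
By (A.3), the entropy bound holds at level $l+1$ with $\Gamma_{l+1}=C'(1+\sqrt{\Gamma_l})$, where $C'\ge1$ is universal. This recursion never exceeds the larger of its initial value and $4C'^2$. ∎

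**Lemma C8 (amplifying a margin).** Let $D_1,\dots,D_p$ have margin $a$ at level $l$. Let $L>l$ and $a_L=\frac12(2a)^{2^{l-L}}$. For each $\sigma\in\{\pm1\}^p$ there is $f_\sigma\in U_L$ with $|f_\sigma|\le a_L$ on $\mathcal X$ and $f_\sigma=\sigma_ia_L$ on $D_i$.

*Proof.* The profile $g(t)=\max\{-a,\min\{t,a\}\}/\sqrt{2a}$ belongs to $\mathsf G$. By Lemma C1(i), composing with it proves the case $L=l+1$, with $2a_{l+1}=\sqrt{2a}$. Iterate. ∎

**Lemma C9 (separated balls).** Suppose that $\mathcal X$ spans $\mathbb R^d$. Let $x_0=0$ and $x_1,\dots,x_p\in\mathcal X$ have mutual distances at least $\eta$. Then the sets $D_i=\mathcal X\cap B(x_i,\eta/(100\sqrt d))$, $i\in[p]$, have margin $c\sqrt{\eta/(dp)}$ at level two.

*Proof.* The uniform measure on the sphere generates the kernel
$$K(x,y)=\tfrac12\mathbb E|\omega_1|\,\big(\|x\|_2+\|y\|_2-\|x-y\|_2\big).$$
Since $\mathbb E\omega_1^2=1/d$ and $\mathbb E\omega_1^4\le3/d^2$, (A.4) gives $\mathbb E|\omega_1|\ge(3d)^{-1/2}$.

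Fix $\sigma$, and let $v$ be a convex combination of the functions $\sigma_iK(\cdot,x)$ with $i\in[p]$ and $x\in D_i$. Write $v=\sum_{i=1}^p\lambda_i\int K(\cdot,x)\,\mathrm d\pi_i(x)$, where $\sum_{i=1}^p|\lambda_i|=1$ and $\pi_i$ is a probability measure on $D_i$. Put $\pi_0=\delta_0$ and $\lambda_0=-\sum_{i=1}^p\lambda_i$. The identity
$$t=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-st^2})s^{-3/2}\mathrm ds\qquad(t\ge0)$$
and $\sum_{i=0}^p\lambda_i=0$ yield
$$
\|v\|_{\mathcal H_K}^2=\frac{\mathbb E|\omega_1|}{4\sqrt\pi}\int_0^\infty\lambda^\top G(s)\lambda\;s^{-3/2}\mathrm ds,\qquad G_{ij}(s)=\iint e^{-s\|x-y\|_2^2}\mathrm d\pi_i(x)\,\mathrm d\pi_j(y).
$$
Every $G(s)$ is positive semidefinite.

Let $s_0=16d/\eta^2$ and $s\in[s_0,4s_0]$. Then $G_{ii}(s)\ge3/4$, while $G_{ij}(s)\le\exp(-4d\|x_i-x_j\|_2^2/\eta^2)$ for $i\ne j$. By volume, at most $(2k+3)^d$ centers lie within distance $(k+1)\eta$ of $x_i$. Thus
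$$\sum_{j\ne i}G_{ij}(s)\le\sum_{k\ge1}\big((2k+3)e^{-4k^2}\big)^d\le\frac14.$$
By diagonal dominance, $\lambda^\top G(s)\lambda\ge\frac12\|\lambda\|_2^2\ge1/(2p)$. Integrating over $[s_0,4s_0]$ gives $\|v\|_{\mathcal H_K}^2\ge c\eta/(dp)$.

Let $v_*$ be the element of least norm in the closure of this convex hull, and put $u=v_*/\|v_*\|_{\mathcal H_K}\in U_2$. The projection inequality gives, for $x\in D_i$,
$$\sigma_iu(x)=\langle u,\sigma_iK(\cdot,x)\rangle_{\mathcal H_K}\ge\|v_*\|_{\mathcal H_K}.\qquad∎$$

**Lemma C10 (margins in the unit ball).** Let $\mathcal X=\mathbb B^d$ and $p\ge1$. There are $p$ points with margin $c\min\{d,p\}^{1/4}p^{-\beta_2}/\Theta_d(p)$ at level two.

*Proof.* If $p\le d$, basis vectors have margin $p^{-1/2}$ at level one. By Lemma C8 they have margin $p^{-1/4}/\sqrt2$ at level two, which suffices. Now let $p>d$ and $\Theta=\Theta_d(p)$.

Suppose that $\Theta>d^{3/4}/100$. By volume, a maximal $(p+1)^{-1/d}$-separated subset of $\mathbb B^d$ containing the origin has at least $p+1$ points. Lemma C9 gives margin $cd^{-1/2}p^{-\beta_2}$, which again suffices. It remains to treat $\Theta\le d^{3/4}/100$, in which case $\Theta=1+\ln p/\ln(2d)$.

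**Step 1** (the points): Put $k=\lceil12\Theta\rceil$, $q=\lfloor d/(2k)\rfloor$, $d_1=\lceil d/2\rceil$, and $N=\lceil p/d_1\rceil$. Then
$$q\ge(2d)^{1/4},\qquad q^k\ge p^3,\qquad d_1+kq\le d,\qquad N\le\min\{p,3p/d\}.$$
Consider the $q^k$ vectors in $\{0,1\}^{kq}$ with exactly one nonzero entry in each of $k$ blocks of length $q$. Take a maximal subset in which $z_1+z_2=z_3+z_4$ forces $\{z_1,z_2\}=\{z_3,z_4\}$.

A relation $2z=z_1+z_2$ among $0$–$1$ vectors is always trivial. By maximality, each of the $q^k$ vectors therefore equals $z_1+z_2-z_3$ for some members of the subset. So the subset has at least $p$ elements. Let $\mathcal Z$ consist of $N$ of them, and define the $d_1N\ge p$ unit vectors
$$
x_{i,z}=2^{-1/2}\big(\mathbf e_i,\,z/\sqrt k,\,0\big)\in\mathbb R^{d_1}\times\mathbb R^{kq}\times\mathbb R^{d-d_1-kq},\qquad i\in[d_1],\ z\in\mathcal Z.
$$

**Step 2** (sinusoidal profiles): For $\alpha\in[-\pi,\pi]^{d_1}$ and $\theta\in[-\pi,\pi]^{kq}$, let $\omega=\sqrt2(\alpha,\sqrt k\,\theta,0)$. Then
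$$\|\omega\|_2\le\pi\sqrt{2kd},\qquad\omega^\top x_{i,z}=\alpha_i+\theta^\top z\in[-\pi(k+1),\pi(k+1)].$$
The function equal to $\sin t$ on this interval and to zero elsewhere has squared Brownian norm $\pi(k+1)$. After rescaling, Lemma C1(i) shows that $U_2$ contains a function with values $\Gamma^{-1}\sin(\alpha_i+\theta^\top z)$ at the points $x_{i,z}$, where $\Gamma^2=\pi^2(k+1)\sqrt{2kd}$.

**Step 3** (duality): Given real numbers $\lambda_{i,z}$, put $F_i(\theta)=\sum_z\lambda_{i,z}e^{\mathrm i\theta^\top z}$. For uniformly distributed $\theta$, orthogonality and the choice of $\mathcal Z$ give
$$\mathbb E|F_i|^2=\sum_z\lambda_{i,z}^2,\qquad\mathbb E|F_i|^4\le2\Big(\sum_z\lambda_{i,z}^2\Big)^2.$$
Consequently,
$$
\max_{\alpha,\theta}\sum_{i,z}\lambda_{i,z}\sin(\alpha_i+\theta^\top z)\overset{(a)}{=}\max_\theta\sum_i|F_i(\theta)|\overset{(b)}{\ge}\frac1{\sqrt{2N}}\sum_{i,z}|\lambda_{i,z}|.
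$$
Here (a) optimizes each phase $\alpha_i$ separately. For (b), average over $\theta$ and use (A.4) and Cauchy–Schwarz.

By separation, the compact convex hull of these sine vectors contains the cube $(2N)^{-1/2}[-1,1]^{d_1N}$. Since $U_2$ is convex, the points have margin $\Gamma^{-1}(2N)^{-1/2}\ge ck^{-3/4}d^{1/4}p^{-1/2}$. As $k\le13\Theta$, any $p$ of them will do. ∎

**Lemma C11 (lower bounds from margins).** Let $m$ be as in Definition 2 and let $p\le m$. Suppose that $D_1,\dots,D_p$ have margin $a$ at a level $l<L$, and that $\nu_i:=\nu_X(D_i)\ge\vartheta/p$ for some $\vartheta\in(0,1]$. Put $b=\frac r2(2a)^{2^{l-L}}$. Then some $(L,M,r)$-class $\mathcal F$ satisfies
$$
\min\{\mathcal G_n(\mathcal F),\mathcal E_n^*(\mathcal F)\}\ge c\,\vartheta b\sqrt{p/n}.
$$

*Proof.* For $\sigma_1=1$, let $f_\sigma$ be $r$ times the function of Lemma C8, and put $f_{-\sigma}=-f_\sigma$. These functions require at most $2^{p-1}\le M$ ladders, so one $(L,M,r)$-class $\mathcal F$ contains all of them. In particular, $b\le r\rho_L$.

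**Step 1** (Gaussian complexity): Let $N_i$ count the observations in $D_i$, and let $\sigma_i$ be the sign of $\sum_{j:X_j\in D_i}\varepsilon_j$, with $\sigma_i=1$ for an empty sum. Given the inputs, $\sigma$ is independent of the remaining $\varepsilon_j$, which therefore contribute zero in expectation. Thus
$$\mathcal G_n(\mathcal F)\ge\frac bn\sqrt{2/\pi}\,\sum_i\mathbb E\sqrt{N_i}.$$
By (A.4) and $p\le n$,
$$\mathbb E\sqrt{N_i}\ge\frac{n\nu_i}{\sqrt{1+n\nu_i}}\ge\vartheta\sqrt{\frac n{2p}}.$$
This proves the bound on $\mathcal G_n$.

**Step 2** (Assouad's method): Put $\theta_i=\frac14\min\{1,(n\nu_i)^{-1/2}\}$. Under $P_\sigma$, let $X\sim\nu_X$ and $Y\in\{\pm b\}$, with conditional mean $\theta_i\sigma_ib$ on $D_i$ and zero elsewhere. The function $f_\sigma$ minimizes the conditional absolute risk at every input. Since $|y-b|+|y+b|\ge2b$, every $f$ satisfies
$$
\mathcal R(f)-\mathcal R(f_\sigma)\ge\sum_i\theta_i\int_{D_i}|f-\sigma_ib|\,\mathrm d\nu_X.
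$$
Suppose that $\sigma,\sigma'$ differ only at $i$. Then
$$\mathrm{KL}(P_\sigma^n\|P_{\sigma'}^n)=n\nu_i\theta_i\ln\frac{1+\theta_i}{1-\theta_i}\le4n\nu_i\theta_i^2\le\frac14.$$
By Lemma D4(ii), the total variation distance is at most $1/2$. For every estimator,
$$
\mathbb E_\sigma\int_{D_i}|\hat f-\sigma_ib|\,\mathrm d\nu_X+\mathbb E_{\sigma'}\int_{D_i}|\hat f+\sigma_ib|\,\mathrm d\nu_X\ge2b\nu_i(1-\mathrm{TV})\ge b\nu_i.
$$
Averaging over $\sigma$ gives $\mathcal E_n^*(\mathcal F)\ge\frac b2\sum_i\theta_i\nu_i\ge\frac18\vartheta b\sqrt{p/n}$. ∎

## D. External Lemmas

**Lemma D1 (RKHS membership [12, Theorem 3.11]).** A function $f$ lies in the unit ball of the RKHS of $K$ if and only if
$$\Big(\sum_i\lambda_if(x_i)\Big)^2\le\sum_{i,j}\lambda_i\lambda_jK(x_i,x_j)$$
for all finite families of points and real coefficients.

**Lemma D2 (Gaussian estimates [13, Sections 2.5 and 5.4; 14, Theorems 7.4.1, 8.1.3, and 8.3.18]).**

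(i) If $Z_1,\dots,Z_N$ are $\delta$-Lipschitz functions of a standard Gaussian vector, then for $s>0$,
$$\mathbb P(Z_j>\mathbb EZ_j+s\delta)\le e^{-s^2/2},\qquad\mathbb E\max_jZ_j\le\max_j\mathbb EZ_j+\delta\sqrt{2\ln N}.$$

(ii) (Sudakov) Every bounded $T\subset L^2(Q)$ satisfies $e_k(T)\le Cw(T)/\sqrt k$.

(iii) (Dudley) A family of sets of VC dimension at most $v$, where $v\ge1$, satisfies $\mathbb E\sup_S|\langle\gamma,\mathbf 1_S\rangle|\le C\sqrt v$.

**Lemma D3 (Maurey [14, Theorem 0.0.2]).** Let $v_1,\dots,v_N$ be unit vectors in a Hilbert space. Every point of $\operatorname{conv}\{0,\pm v_1,\dots,\pm v_N\}$ is within $s^{-1/2}$ of an average of $s$ of these $2N+1$ vectors, with repetitions allowed. Hence this hull has an $s^{-1/2}$-net whose size has logarithm at most
$$
\ln\binom{2N+s}{s}\le\min\Big\{s\ln\Big(e+\frac{2eN}s\Big),\ 2N\ln\Big(e+\frac{es}{2N}\Big)\Big\}.
$$
Both expressions in the minimum increase with $N$.

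**Lemma D4 (Varshamov–Gilbert and Pinsker [15, Lemmas 2.9 and 2.5]).**

(i) The cube $\{\pm1\}^{8k}$ contains $2^k$ points with mutual Hamming distances at least $k$.

(ii) Probability measures satisfy $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

**Lemma D5 (uniform deviations).** Let $\mathcal F\subset C(\mathcal X)$ be symmetric and uniformly bounded by $B$. Suppose that, for predictions in $[-B,B]$, the loss is bounded and $L_\ell$-Lipschitz in the prediction. With probability at least $1-\delta$,
$$
\Phi:=\sup_{f,g\in\mathcal F}\big\{(\mathcal R-\mathcal R_n)(f)-(\mathcal R-\mathcal R_n)(g)\big\}\le CL_\ell\Big(\mathcal G_n(\mathcal F)+B\sqrt{\ln(1/\delta)/n}\Big).
$$
This is the usual combination of symmetrization, contraction, and McDiarmid's inequality [16]. It is derived in this form in Step 2 of the proof of [1, Theorem 4].
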